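# SECOND-ORDER NON-ASYMPTOTIC INFERENCE IN INSTRUMENTAL VARIABLES MODELS WITH NEARLY $n^2$ INSTRUMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Horowitz (2018) gave a finite-sample bound on the error in the rejection probability of a non-Studentized Anderson-Rubin test. With $n$ observations and $q$ instruments, his bound is at least of order $n^{-1/2}$ and tends to zero if $q^4/n\to0$. The best normal approximation now available for the statistic has an error of order $q/n$, and that order is sharp. This paper keeps the statistic, simulates its critical value by changing signs, and breaks near-ties at random. Under Horowitz's assumptions, the error is then of order $q^{1/2}/n$, up to a power of $\log n$. If all linear combinations of the moment functions have thin tails, the order is $1/n$ for every $q$, again up to logarithms. The covariance matrix may be singular or dominated by a few eigenvalues. A slightly larger critical value gives size at most the nominal level for every $q$ once $n$ exceeds a threshold that does not depend on $q$. The rate $q^{1/2}/n$ is attained, and no test with comparable power controls size when $q/n^2\to\infty$.

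Key Words: Weak instruments, many instruments, randomization test, finite-sample bounds

JEL Listing: C12, C26

## 1. INTRODUCTION

A hypothesis about an instrumental variables (IV) model can be tested by asking whether the sample moments are close to zero at the hypothesized parameter value. Tests of this kind go back to Anderson and Rubin (1949), and their size does not depend on the strength of the instruments. Horowitz (2018) took as his statistic $T_n$, the squared length of the normalized moment vector, and simulated its critical value from a normal distribution with the sample covariance matrix. His Theorem 3.1 bounds the error in the rejection probability (ERP) in finite samples. The bound is informative only when the number of instruments $q$ is very small relative to the sample size $n$. This paper asks how small the ERP can be made, and for how many instruments.

Three bodies of research bear on the question. The first sharpens the normal approximation of Bentkus (2003) that Horowitz used. Pouzo (2015) and Fang and Koike (2024) treat quadratic forms and their bootstrap versions in growing dimension, the latter reaching $q=o(n)$. Zhilova (2026) finds that the worst error over ellipsoids is of order $(q/n)^{1/2}$, up to a logarithm, when the standardized coordinates have thin tails. Naumov, Samsonov, Spokoiny, and Ulyanov (2026) obtain order $q/n$ for centered balls when the four largest eigenvalues of the covariance matrix do not dominate. They also prove a matching lower bound.

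The second removes the diagonal terms from the quadratic form. Examples are Bai and Saranadasa (1996), Chen and Qin (2010), and Mikusheva and Sun (2022). What remains is a degenerate $U$-statistic. Bentkus and Götze (1999) and Liu et al. (2026) give rates at which such statistics approach their limits. The constants depend on the spectrum, and the limit is unknown in applications.

The third obtains critical values by changing the signs of the observations. This is exact for symmetric distributions (Hoeffding 1952). Davidson and Flachaire (2008) study it in regression, and Boot and Ligtenberg (2023) exploit symmetry with many moments. The work closest to this paper is Wang and Xu (2022), on high-dimensional means, and Lim, Wang, and Zhang (2024), on linear IV models. They show that resampling of this kind is asymptotically valid in high dimensions without symmetry.

Thus the use of sign changes is not new. The contribution here is a finite-sample bound of second order that holds without symmetry and uniformly over covariance matrices. Apart from powers of $\log n$, the results are:

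1. Under Horowitz's assumptions, the ERP is $O(q^{1/2}/n)$. This passes the $q/n$ barrier and permits nearly $n^2$ instruments.
2. If all linear combinations of the moments have thin tails, the ERP is $O(1/n)$ for every $q$.
3. A small increase in the critical value removes over-rejection altogether, for every $q$ and all sufficiently large $n$.
4. The rate in item 1 is attained, and its range of $q$ is the largest possible for any test with comparable power.

To my knowledge, no earlier bound for a test based on $T_n$ achieves items 1 or 2. No smoothness of the distribution is assumed, so the data may be discrete. Unlike Horowitz's constants, those obtained here are not numerical.

Several ideas in the proof are borrowed. The cancellation of first-order terms for even statistics goes back to Esseen (1945), and Lahiri (1993) adds noise to remove lattice effects. Lemma 6.5 uses the symmetrization inequality of Götze (1979) and an expansion over blocks in the spirit of Bentkus, Götze, and van Zwet (1997).

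The model and the test are set out in Section 2, and the main results are in Section 3. Section 4 covers quantile models and nonparametric alternatives. Section 5 concludes, and Section 6 contains the proofs.

## 2. THE IV MODEL, HYPOTHESES, AND METHOD

### 2.1 *The Model and Hypotheses*

Consider

$$Y=g(X,\theta)+U;\qquad E(U\mid Z)=0. \tag{2.1}$$

Here $g$ is known and may be nonlinear, $\theta\in\Theta$ is unknown, $X$ may be endogenous, and $Z$ is a $q\times1$ vector of instruments. The simple null hypothesis is

$$H_0:\ \theta=\theta_0. \tag{2.2}$$

A composite hypothesis states that $\theta$ lies in a set $\Theta_0\subset\Theta$, such as the set on which a subvector has a given value.

### 2.2 *Test Statistics*

Let $\xi_i=Z_i[Y_i-g(X_i,\theta_0)]$, and let $|\cdot|$ be the Euclidean norm. Define

$$T_n=\frac1n\Big|\sum_{i=1}^n\xi_i\Big|^2,\qquad R_n=\frac1n\sum_{i=1}^n|\xi_i|^2,\qquad \hat\sigma^2=\frac1{n^2}\sum_{i\ne j}(\xi_i'\xi_j)^2 .$$

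Let $\Sigma$ be the covariance matrix of $\xi_i$, let $\lambda_1$ be its largest eigenvalue, and let $\sigma=(\operatorname{tr}\Sigma^2)^{1/2}$.

Horowitz compares $T_n$ with a quantile of $|\hat V|^2$, where $\hat V\sim N(0,\hat\Sigma)$ and $\hat\Sigma$ is the sample covariance matrix. That critical value has to be changed if $q$ is to be as large as $n$. Suppose that $\xi_i\sim N(0,I_q)$ and $q/n\to b>0$. Then $\operatorname{tr}\hat\Sigma^2/\operatorname{tr}\Sigma^2\to1+b$, so the simulated distribution is too dispersed. The rejection probability tends to $1-\Phi(z_\alpha\sqrt{1+b})$, where $z_\alpha=\Phi^{-1}(1-\alpha)$.

### 2.3 *The Test Procedure*

Let $e_1,\dots,e_n$ equal $\pm1$ with equal probabilities, and let $N$ and $N^*$ be standard normal. All of these are independent of each other and of the data. Write $P^*$ and $E^*$ for probability and expectation given the data. Choose $h\in[0,1/\log n]$. The test at level $\alpha\in(0,1)$ has three steps:

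1. Form $T_n^*=n^{-1}|\sum_ie_i\xi_i|^2$.
2. Compute $\hat c_\alpha=\inf\{y:P^*(T_n^*+h\hat\sigma N^*>y)\le\alpha\}$ by simulation.
3. Reject (2.2) if

$$T_n+h\hat\sigma N>\hat c_\alpha. \tag{2.3}$$

With $h=0$, this is the ordinary sign-change test. A positive $h$ breaks near-ties with noise that is small relative to the spread of $T_n^*$. A composite hypothesis is rejected if (2.3) holds at every $\theta_0\in\Theta_0$, with the same $N$ throughout.

## 3. MAIN RESULT FOR MODEL (2.1)

Write $\|A\|_k=(E|A|^k)^{1/k}$. The assumptions are as follows.

**Assumption 1:** The observations $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, are independent and identically distributed, $n\ge3$, $\xi_1$ has moments of all orders, and $\Sigma\neq0$.

**Assumption 2:** For some $a\ge0$ and $D\ge1$, $\|\xi_1'\xi_2\|_k\le Dk^a\sigma$ for all $k\ge2$.

Under (2.2), $\sigma=\|\xi_1'\xi_2\|_2$. Thus $D$ compares the tails of an inner product with its standard deviation. It may depend on $n$ and $q$. The next condition bounds it.

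**Assumption 3:** For some $a\ge0$ and $K\ge1$, $\|\xi_1\|_k\le Kk^{a/2}\|\xi_1\|_2$ for all $k\ge2$.

Because $|\xi_1'\xi_2|\le|\xi_1||\xi_2|$, Assumption 3 and (2.2) imply Assumption 2 with

$$D=K^2\operatorname{tr}\Sigma/\sigma\le K^2q^{1/2}. \tag{3.1}$$

Horowitz's assumptions imply Assumption 3 with $a=1$ and $K^2=\ell C_\Sigma$, where $\ell\ge1$ and $C_\Sigma$ are his constants. Indeed, they give $\|\xi_{1j}^2\|_r\le\ell r$ for integers $r\ge1$, and $\Sigma_{jj}\ge1/(\Sigma^{-1})_{jj}\ge1/C_\Sigma$. Hence $\|\xi_1\|_k^2\le q\ell k\le\ell C_\Sigma k\operatorname{tr}\Sigma$.

Suppose instead that $\|v'\xi_1\|_k\le Kk^{a/2}\|v'\xi_1\|_2$ for all vectors $v$ and all $k\ge2$. Conditioning on $\xi_2$ and using Minkowski's inequality gives $\|\xi_1'\xi_2\|_k\le Kk^{a/2}\|\Sigma^{1/2}\xi_2\|_k\le K^2k^a\sigma$. In this case $D=K^2$ for every $q$.

**Theorem 3.1:** Suppose that Assumptions 1 and 2 and hypothesis (2.2) are satisfied. There are constants $C$ and $C_1$, depending only on $a$ and $\alpha$, with the following properties.

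(i) If either $h\ge(\log n)^{C_1}(D/n)^{1/2}$ or $\lambda_1\le\sigma(\log n)^{-C_1}$, then

$$\big|P(T_n+h\hat\sigma N>\hat c_\alpha)-\alpha\big|\le C(\log n)^C\,\frac Dn. \tag{3.2}$$

(ii) For every $h\in[0,1/\log n]$ and every $\Sigma$, the left-hand side of (3.2) is at most $C(\log n)^C(D/n)^{1/2}$.

The constants are uniform over $\alpha$ in compact subsets of $(0,1)$. ∎

The probability in (3.2) includes the randomness of the critical value. In Horowitz's theorem, the critical value is held fixed at its realized value. Model (2.1) is used only through $E\xi_1=0$, so the strength of the instruments is irrelevant.

The second condition in part (i) says that no eigenvalue dominates. It holds, for example, if $\Sigma$ has a bounded condition number and $q$ exceeds a power of $\log n$. No noise is needed then. Some noise is needed in general, because $T_n$ has atoms of order $n^{-1/2}$ when $q=1$ and $\xi_i=\pm1$.

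Choosing $h$ does not require knowledge of $D$. The choice $h=1/\log n$ always yields (3.2), since the bound is trivial for $C\ge2C_1+2$ whenever this $h$ violates the first condition. Under Assumption 3, a smaller choice is

$$h_n=\min\{1/\log n,\ \tau_nq^{1/4}n^{-1/2}\},\qquad \tau_n=\exp(\sqrt{\log n}).$$

The factor $\tau_n$ grows faster than every power of $\log n$ and more slowly than every positive power of $n$. By (3.1), the ERP with $h=h_n$ is at most $C(\log n)^Cq^{1/2}/n$, where $C$ now depends also on $K$.

A finite simulation changes little. Suppose that $B$ draws are made, $m=\alpha(B+1)$ is an integer, and the $m$'th largest draw is the critical value. This is test (2.3) at an independent random level, namely the $m$'th smallest of $B$ uniform variables. That level has mean $\alpha$ and lies in $[\alpha/2,(1+\alpha)/2]$ except with probability $Ce^{-cB}$, where $c>0$ depends on $\alpha$. It suffices to add this term to the bounds.

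The next theorem removes over-rejection for every number of instruments.

**Theorem 3.2:** Suppose that Assumptions 1 and 3 and hypothesis (2.2) are satisfied. Take $h=h_n$, and reject if

$$T_n+h_n\hat\sigma N>\hat c_\alpha+\tau_nR_n/n. \tag{3.3}$$

There is an $n_0$, depending only on $(a,K,\alpha)$, such that for all $n\ge n_0$, all $q$, and all $\Sigma$,

$$\alpha-\tau_n^2q^{1/2}/n\le P[(3.3)\text{ holds}]\le\alpha.\quad∎$$

To describe power, let $\mu=E\xi_1$.

**Theorem 3.3:** Suppose that Assumption 1 is satisfied and $\mu\ne0$. For a constant $C$ depending only on $\alpha$, tests (2.3) and (3.3) fail to reject with probabilities at most

$$C\Big(\frac{\sigma}{n|\mu|^2}+\frac1{n^2}\Big)\qquad\text{and}\qquad C\Big(\frac{\sigma+\tau_n\operatorname{tr}\Sigma/n}{n|\mu|^2}+\frac{\tau_n}{n^2}\Big),$$

respectively. ∎

The last theorem of this section shows that the rate and the range of $q$ are sharp up to logarithms. Its examples satisfy Horowitz's assumptions at $\theta_0$ with constants that do not depend on $n$ or $q$.

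**Theorem 3.4:** (i) Let $q$ run through powers of two with $q/n^{8/5}\to\infty$ and $q/n^2\to0$. Let $Z$ be uniform on the rows of a $q\times q$ Hadamard matrix. Let $U$ be independent of $Z$ and bounded, with a fixed density, mean 0, variance 1, and third moment $\kappa_3$. Under (2.2), with $h=0$,

$$P(T_n>\hat c_\alpha)-\alpha=-\Big\{\frac{\kappa_3^2}{6}(2z_\alpha^2+1)\Phi'(z_\alpha)+o(1)\Big\}\frac{(2q)^{1/2}}n .$$

(ii) Let $M\ge1$, $0<\eta<1$, $n\ge4M$, and $q\ge(2Mn/\eta^2)^2$. There are two distributions obeying (2.1) such that (2.2) holds under the first, $n|\mu|^2\ge M\sigma$ under the second, and the rejection probabilities of any test under the two differ by at most $\eta$. ∎

By part (ii), a test with the power that Theorem 3.3 guarantees for (2.3) must have worst-case size tending to one when $q/n^2\to\infty$.

## 4. QUANTILE IV MODELS AND NONPARAMETRIC ALTERNATIVES

### 4.1 *Quantile IV Models*

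Suppose that $Y=g(X,\theta)+U$ with $P(U\le0\mid Z)=a_Q\in(0,1)$. Redefine

$$\xi_i=Z_i\{I[Y_i\le g(X_i,\theta_0)]-a_Q\}.$$

These vectors have mean zero under (2.2), so Theorems 3.1–3.3 apply unchanged. If $Z$ satisfies the inequality in Assumption 3 with constant $K$, then under (2.2) $\xi_1$ satisfies it with constant $K[a_Q(1-a_Q)]^{-1/2}$. For this model, Chernozhukov, Hansen, and Jansson (2009) have an exact test that uses the known null distribution of the indicators.

### 4.2 *Composite Hypotheses and Specification Tests*

A test of $\theta\in\Theta_0$ can reject a correct hypothesis only if the simple test rejects at the true parameter value. If the assumptions hold at that value, the upper bounds on the rejection probability in Theorems 3.1 and 3.2 therefore carry over. The lower bounds need not.

Taking $\Theta_0=\Theta$ tests the parametric mean or quantile model against a nonparametric alternative. The components of $Z$ may then be any number of fixed transformations of the original instruments. Under Assumption 3, the test based on (3.3) has size at most $\alpha$ for $n\ge n_0$, however many transformations are used.

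## 5. CONCLUSIONS

Replacing normal draws by sign changes, with near-ties broken at random, reduces the ERP of the non-Studentized Anderson-Rubin test to order $q^{1/2}/n$, apart from logarithms. The sign changes reproduce the diagonal of the quadratic form exactly, and asymmetry affects the remainder only at second order. The constants and the power of $\log n$ have not been evaluated. The results therefore describe dependence on $n$ and $q$, but they do not certify a numerical ERP at a given sample size.

## 6. APPENDIX: PROOFS OF THEOREMS

Assumptions 1 and 2 and (2.2) are in force through the proof of Theorem 3.1. The test is scale invariant, so take $\sigma=1$. Define

$$x_i=n^{-1/2}\xi_i,\quad S=\sum_ix_i,\quad W=\sum_{i\ne j}x_i'x_j=T_n-R_n,\quad \hat c=\hat c_\alpha-R_n.$$

Also put $\varepsilon^2=D/n\ge1/n$, $\Lambda=\log n$, and $|v|_\Sigma=(v'\Sigma v)^{1/2}$. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{op}$.

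Let $W^*$ be $W$ computed from the $e_ix_i$. Let $x$ be a further independent copy of $x_1$. Denote the distributions of $x_1$ and $e_1x_1$ by $F$ and $F^\circ$. A superscript $\circ$ indicates sampling from $F^\circ$.

The positive constants $c$ and $C$ may change from line to line. They depend only on $a$ and on a positive lower bound $\alpha_*$ for $\min(\alpha,1-\alpha)$. Theorem 3.1 is trivial unless $n$ is large and

$$\varepsilon\le\Lambda^{-C_*}, \tag{6.1}$$

so assume both. The exponent $C_*$ is chosen last, and no other exponent in the lemmas depends on it.

A quantity is *negligible* if it is $O(n^{-m})$ for every $m$, uniformly over the distributions and parameters considered. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. For a number $b>0$, write

$$A\prec b\quad\text{if}\quad\|A\|_k\le k^Cb\ \text{ for all }k\ge\Lambda.$$

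For nonrandom $A$, this means $|A|\le\Lambda^Cb$. In general it implies $|A|\le\Lambda^Cb$ w.o.p., by Markov's inequality with $k=\Lambda^2$. The relation respects sums, products, and conditional expectations. Two further rules are used.

**(R1)** If $A\prec b$, $0\le B\prec n^C$, and $E(B\mid\mathcal F)\prec v$ with $v\ge n^{-C}$, then $E(|A|B\mid\mathcal F)\prec bv$.

To see this, fix $k$ and split according to whether $|A|\le ek^{3C}b$. The complementary event has probability at most $e^{-k^3}$, so it contributes at most $\|AB\|_{2k}e^{-k^2/2}$ to the $L^k$ norm.

**(R2)** Let $d_1,\dots,d_m$, $m\le n$, be martingale differences in a Hilbert space. If $|d_i|\prec b$ and $mE(|d_i|^2\mid\mathcal F_{i-1})\prec v^2$ uniformly in $i$, then $\sum_id_i\prec v+b$.

This follows from $n^{1/k}\le e$ and the inequality of Pinelis (1994, Theorem 4.1), which for $k\ge2$ gives

$$\Big\|\sum_id_i\Big\|_k\le Ck\Big\{\big\|\max_i|d_i|\big\|_k+\Big\|\Big[\sum_iE(|d_i|^2\mid\mathcal F_{i-1})\Big]^{1/2}\Big\|_k\Big\}.$$

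Call a distribution *regular* if it has all moments, mean zero, and covariance $\Sigma/n$, and two independent draws have inner product $\prec\varepsilon^2$. Every mixture of $F$ and its reflection through the origin is regular.

**Lemma 6.1:** Let the sample come from a regular distribution. Let $\varepsilon^2\le\rho\le1$, let $I$ be a set of at most $\rho n$ indices, and put $S_I=\sum_{i\in I}x_i$. Let $A$ and $B$ be positive semidefinite, with $\|B\|_{op}\le1$ and $B\Sigma=\Sigma B$. Then

$$x_1'Bx_2\prec\varepsilon^2,\qquad x'Ax\prec\varepsilon^2\|A\|_F, \tag{6.2}$$

$$|BS_I|_\Sigma\prec\rho^{1/2}\|B\Sigma\|_F+\varepsilon,\qquad S_I'Bx\prec\varepsilon\rho^{1/2},\qquad nE[(S_I'x)^4\mid S_I]\prec\varepsilon^2\rho^2, \tag{6.3}$$

$$\sum_{i\ne j\in I}x_i'Bx_j\prec\rho\|B\Sigma\|_F+\varepsilon\rho^{1/2},\qquad\sum_{i\in I}(x_i'Ax_i-Ex'Ax)\prec\varepsilon\rho^{1/2}\|A\|_F. \tag{6.4}$$

If $I$ has exactly $\rho n$ elements and $\Pi$ is a spectral projection of $\Sigma$, then

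$$|\Pi S_I|_\Sigma^2-\rho\|\Pi\Sigma\|_F^2\prec\rho\|\Pi\Sigma\|_{op}+\varepsilon\rho^{1/2}. \tag{6.5}$$

**Proof:** For a positive integer $k$, let $\mathcal M=Ex^{\otimes2k}$. Then $|\mathcal M|^2=E(x_1'x_2)^{2k}$, and

$$E(x_1'Bx_2)^{2k}=\langle\mathcal M,B^{\otimes2k}\mathcal M\rangle\le|\mathcal M|^2,\qquad E(x'Ax)^k=\langle\mathcal M,A^{\otimes k}\rangle\le|\mathcal M|\,\|A\|_F^k.$$

This proves (6.2). In particular, $|Bx|_\Sigma\le|x|_\Sigma\prec\varepsilon$.

The first two bounds in (6.3) follow from (R2), the total conditional variances being at most $\rho\|B\Sigma\|_F^2$ and $\rho|x|_\Sigma^2$. The third follows from (R1) and $nE[(S_I'x)^2\mid S_I]=|S_I|_\Sigma^2\prec\rho$.

The first sum in (6.4) is a martingale with differences $2s_{j-1}'Bx_j$, where $s_{j-1}$ is a partial sum. Their conditional variances are $4|Bs_{j-1}|_\Sigma^2/n$, so (6.3) and (R2) apply. For the second sum, $nEx'Ax\le\|A\|_F$ and (R1) give $nE(x'Ax)^2\prec\varepsilon^2\|A\|_F^2$, and (R2) applies again. Taking $A=B=\Pi\Sigma$ gives (6.5). Q.E.D.

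Let $Q=|V_0|^2-\operatorname{tr}\Sigma$, where $V_0\sim N(0,\Sigma)$. It has mean 0 and variance 2. Let $y_0$ and $y_1$ be its $\alpha_*/4$ and $1-\alpha_*/4$ quantiles.

**Lemma 6.2:** For a sample from a regular distribution:

(i) $Q$ lies in any given interval of length $d$ with probability at most $Cd^{1/2}$.

(ii) The density of $Q$ is at least $c$ on $[y_0,y_1]$.

(iii) $\sup_y|P(W>y)-P(Q>y)|\prec\varepsilon^{1/7}$.

(iv) For some $\gamma=\Lambda^{-C}$, $P(|S|_\Sigma\le\gamma,\ W\ge y_0)$ is negligible.

**Proof:** (i) We have $|Ee^{itQ}|=\prod_j(1+4t^2\lambda_j^2)^{-1/4}\le(1+4t^2)^{-1/4}$, where the $\lambda_j$ are the eigenvalues of $\Sigma$. Esseen's concentration inequality (Petrov 1995) bounds the probability by $Cd\int_{|t|\le1/d}|Ee^{itQ}|dt$.

(ii) A positively weighted sum of independent chi-square variables is self-decomposable and hence unimodal (Yamazato 1978). On one side of any $y\in[y_0,y_1]$, the density is therefore no larger than it is at $y$. That side has probability at least $\alpha_*/4$. By Chebyshev's inequality, at least $\alpha_*/8$ of this lies in $[-4\alpha_*^{-1/2},4\alpha_*^{-1/2}]$, which gives the claim.

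(iii) Replace the $x_i$ one at a time by $N(0,\Sigma/n)$ vectors. Let $z_1,\dots,z_n$ be any of the mixed samples, and put $v=\sum_{j\ne i}z_j$. The statistic depends on $z_i$ only through $2v'z_i$. We have $nE(v'z_i)^2\le1$ and

$$nE(v'z_i)^4\le3nE|z_i|_\Sigma^4+n\sum_{j\ne i}E(z_j'z_i)^4\prec\varepsilon^2.$$

Here (6.2) and (R1) handle the original vectors. A normal vector $z$ satisfies $E|z|_\Sigma^4\le3/n^2$ and $E(z'u)^4=3|u|_\Sigma^4/n^2$ for fixed $u$. Thus $nE|v'z_i|^3\prec\varepsilon$.

For the fully normal sample, the statistic differs from a copy of $Q$ by $\sum_i|z_i|^2-\operatorname{tr}\Sigma$, which has mean zero and variance $2/n$. Smooth the indicator of $(y,\infty)$ over a length $d\le1$. Taylor's theorem and (i) bound the difference of probabilities by $\Lambda^C\varepsilon d^{-3}+Cd^{1/2}$. Take $d=\varepsilon^{2/7}$.

(iv) Let $\delta=\Lambda^{-b}$, where $b$ exceeds the exponents with which the bounds of Lemma 6.1 hold w.o.p. Put $\gamma=\delta^2$, and let $\Pi$ project onto the eigenspaces with eigenvalues at most $\delta^3$.

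If $\|\Pi\Sigma\|_F\ge\delta$, then (6.5) and (6.1) give $|S|_\Sigma^2\ge\delta^2/2>\gamma^2$ w.o.p.

Otherwise, put $\Pi^\perp=I_q-\Pi$ and $m=\operatorname{tr}(\Pi^\perp\Sigma)$. Then $\|\Pi^\perp\|_F\le\delta^{-3}$ and

$$W=|\Pi^\perp S|^2-\sum_ix_i'\Pi^\perp x_i+\sum_{i\ne j}x_i'\Pi x_j.$$

When $|S|_\Sigma\le\gamma$, the first term is at most $\delta$. By (6.4), $W\le-m+o(1)$ on this event, apart from a set of negligible probability. On the other hand, $Q\ge-m+Q'$, where $Q'=|\Pi V_0|^2-\operatorname{tr}(\Pi\Sigma)$ has mean zero and variance at most $2\delta^2$. Together with (i), this gives $P[Q\le-m+o(1)]=o(1)$. Hence $y_0$ exceeds the bound on $W$. Q.E.D.

Call $L=\sum_il(x_i)$ *admissible* if $l$ is even, $El(x)=0$, $l(x)\prec\varepsilon^2$, and $nE|l(x)|\prec1$. By (R1) and (R2),

$$nEl(x)^2\prec\varepsilon^2,\qquad nEl(x)^4\prec\varepsilon^6,\qquad L\prec\varepsilon. \tag{6.6}$$

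Admissibility means the same under $F$ and $F^\circ$. It is preserved by adding two such sums and by multiplying one by a number $\prec1$.

**Lemma 6.3:** Let the second, third, and fourth derivatives of $f$ be bounded by $\Lambda^C$, and put $\Psi=E^*f(W^*)$. Then $\Psi-E\Psi-L\prec\varepsilon^2$ for an admissible $L$.

**Proof:** Let $\nabla_i\Psi$ be $\Psi$ minus its value at $x_i=0$, and let $E_i$ denote integration over $x_i$. Take

$$l(x_1)=E(\Psi\mid x_1)-E\Psi=E(\nabla_1\Psi\mid x_1)-E\nabla_1\Psi.$$

This function is even. Averaging over $e_1$ gives $|\nabla_1\Psi|\le\Lambda^CE^*(x_1'\sum_{j>1}e_jx_j)^2$. By (6.3), $L$ is admissible.

For second differences, put $v=\sum_{j>2}e_jx_j$, $b_i=2v'x_i$, and $b_{12}=2x_1'x_2$. Then $W^*=u+e_1b_1+e_2b_2+e_1e_2b_{12}$, where $u$ does not involve observations 1 and 2. Average over $e_1$ and $e_2$. Deleting the last term changes the average of $f$ by at most $\Lambda^C(|b_1b_2b_{12}|+b_{12}^2)$. The remaining mixed difference is a composition of two symmetric second differences and is at most $\Lambda^Cb_1^2b_2^2$. Therefore

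$$|\nabla_1\nabla_2\Psi|\le\Lambda^C\Gamma,\qquad\Gamma=E^*(b_1^2b_2^2)+b_{12}^2.$$

Lemma 6.1 gives $\Gamma\prec\varepsilon^4$, $nE_1\Gamma\prec\varepsilon^2$, $nE_2\Gamma\prec\varepsilon^2$, and $n^2E_1E_2\Gamma\prec1$.

Now write $\Psi-E\Psi-L=\sum_jr_j$, where $r_j=\sum_{i<j}r_{ij}$ and

$$r_{ij}=(1-E_i)(1-E_j)E(\nabla_i\nabla_j\Psi\mid x_1,\dots,x_i,x_j).$$

By (R1) and Jensen's inequality,

$$r_{ij}\prec\varepsilon^4,\qquad nE_ir_{ij}^2+nE_jr_{ij}^2\prec\varepsilon^6,\qquad n^2E_iE_jr_{ij}^2\prec\varepsilon^4.$$

Given $x_j$, the $r_{ij}$ are martingale differences in $i$, so (R2) gives $r_j\prec\varepsilon^3$. Viewed as functions of $x_j$, they are also martingale differences in the Hilbert space $L^2(nF)$, so (R2) gives $nE_jr_j^2\prec\varepsilon^4$. Finally, the $r_j$ are martingale differences in $j$, and (R2) gives $\sum_jr_j\prec\varepsilon^2$. Q.E.D.

The next lemma is the source of second-order accuracy.

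**Lemma 6.4:** For admissible $L$ and real $t$,

$$|Ee^{it(W+L)}-E^\circ e^{it(W+L)}|\le\Lambda^C\varepsilon^2(|t|^3+t^6).$$

**Proof:** The signed measure $\nu=F-F^\circ$ is odd, integrates linear functions to zero, and satisfies $|\nu|\le F^\circ$. For $|r|\le1$, let $\phi(r)$ be the expectation of $e^{it(W+L)}$ under sampling from the regular distribution $F^\circ+r\nu$. Reversing all signs leaves $W+L$ unchanged, so $\phi$ is an even polynomial. Hence $|\phi(1)-\phi(0)|\le\sup_{|r|\le1}|\phi''(r)|$.

Put $v=\sum_{j>2}x_j$, $b_i=2tv'x_i$, $b_{12}=2tx_1'x_2$, and $\omega_i=e^{itl(x_i)}$. Differentiating the product measure twice gives

$$|\phi''(r)|\le n^2E_v\Big|\iint\omega_1\omega_2e^{i(b_1+b_2+b_{12})}\,\nu(dx_1)\nu(dx_2)\Big|.$$

Only the part of the integrand that is odd in each of $x_1$ and $x_2$ contributes. That part is

$$\omega_1\omega_2(-\sin b_1\sin b_2\cos b_{12}+i\cos b_1\cos b_2\sin b_{12}).$$

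Replacing $\cos b_{12}$ by 1 and $\sin b_{12}$ by $b_{12}$ changes it by at most $(|b_1b_2|+|b_{12}|)b_{12}^2$. With $u_i=b_i^2+|tl(x_i)|$,

$$|\omega_i\sin b_i-b_i|\le|b_i|u_i,\qquad|\omega_i\cos b_i-1|\le u_i.$$

Expand the two products around $b_i$ and 1. Every term other than the products of two remainders is linear in $x_1$ or in $x_2$ and integrates to zero. It follows that

$$|\phi''(r)|\le n^2E\big[(|b_1b_2|+|b_{12}|)(u_1u_2+b_{12}^2)\big].$$

By Lemma 6.1, $|b_1b_2|+|b_{12}|\prec(|t|+t^2)\varepsilon^2$. Conditioning on $v$ gives $n^2E(u_1u_2+b_{12}^2)\prec t^2+t^4$. Divide out the powers of $t$ and apply (R1). Q.E.D.

Let $\mathcal Y$ be the interval between the $\alpha_*/2$ and $1-\alpha_*/2$ quantiles of $Q$. By Lemma 6.2(i), its $4c_0$-neighborhood lies in $[y_0,y_1]$ for some constant $c_0>0$. Define

$$w(u)=P[\operatorname{dist}(u+N/\Lambda,\mathcal Y)\le3c_0].$$

Then $w$ is negligible on $(-\infty,y_0]$, and $1-w$ is negligible within $2c_0$ of $\mathcal Y$. The Fourier transform of $w$ is bounded at frequency $s$ by $C\exp[-s^2/(2\Lambda^2)]$.

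**Lemma 6.5:** There are $t_0=\Lambda^C\ge2\Lambda^2$ and $t_1=\varepsilon^{-1}\Lambda^{-C}$ such that, under $F$ or $F^\circ$, for admissible $L$ and $t_0\le|t|\le t_1$,

$$|E[w(W)e^{it(W+L)}]|\qquad\text{and}\qquad E|E^*[w(W^*)e^{itW^*}]|$$

are negligible. If $\lambda_1\le\Lambda^{-C_1}$ with $C_1$ sufficiently large, one may take $t_1=\varepsilon^{-2}\Lambda^{-C}$. The exponents in $t_0$ and $t_1$ do not depend on the constants in the admissibility of $L$.

**Proof:** Taylor's inequality for the cosine shows that, for any centered $\zeta$,

$$\max\{|Ee^{i\zeta}|^2,\ (E|\cos\zeta|)^2\}\le1-E\zeta^2+E\zeta^4. \tag{6.7}$$

*General $\Sigma$.* Choose $J=\lceil\Lambda\rceil$ disjoint blocks of $\rho n=\lceil n|t|^{-3/2}\rceil$ observations. Let $S_j$ and $W_j$ be $S$ and $W$ computed from block $j$. Let $S_0$ be the sum of the observations outside the blocks. If $t_0$ is a large enough power of $\Lambda$, the blocks fit in the sample, and (6.3) gives $\sum_{j\ge1}|S_j|_\Sigma\le\gamma/4$ w.o.p.

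Let $\mathcal G=\{|S_0|_\Sigma\ge\gamma/2\}$. By Lemma 6.2(iv), $E[w(W)1_{\mathcal G^c}]$ is negligible. Write $w$ as a Fourier integral, in which frequencies exceeding $\Lambda^2$ are negligible. It then suffices to show that $E[1_{\mathcal G}e^{is(W+L)}]$ is negligible for $|t|/2\le|s|\le2|t|$ and admissible $L$.

Put $\Delta_j=e^{isW_j}-1$ and expand the product in

$$e^{is(W+L)}=e^{is(W-\sum_jW_j+L)}\prod_{j=1}^J(1+\Delta_j).$$

Since $EW_j^2\le2\rho^2$, we have $E|\Delta_j|\le6|t|^{-1/2}\le1/\Lambda$. The $\Delta_j$ are independent, so the term containing all of them contributes at most $\Lambda^{-J}$, which is negligible.

Every other term omits some $\Delta_j$. Condition on the observations outside that block, and put $v=S-S_j$. The term is then a constant of modulus at most $2^J$ times a product of $\rho n$ independent copies of $e^{i\zeta}$, where $\zeta=s[2v'x+l(x)]$. On $\mathcal G$, apart from a set of negligible probability, $|v|_\Sigma\ge\gamma/4$ and

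$$nE(\zeta^2\mid v)\ge s^2\gamma^2/16,\qquad nE(\zeta^4\mid v)\le\Lambda^Cs^4\varepsilon^2\le s^2\gamma^2/32.$$

These bounds use (6.3), (6.6), (6.1), and the choice of $t_1$. By (6.7), the conditional expectation of the product has modulus at most $\exp(-c|t|^{1/2}\gamma^2)$. This is at most $e^{-\Lambda^2}$ if $t_0$ is large enough. There are fewer than $2^J$ terms and $4^J\le4n^2$, so their total is negligible.

For $W^*$, use the same expansion with $e_ix_i$ in place of $x_i$ and $L=0$. Averaging over the signs in block $j$ gives $\prod_i\cos(2sv'x_i)$. Take absolute values, integrate over the $x_i$ in that block, and use the second bound in (6.7).

*Small $\lambda_1$.* It suffices to bound $|Ee^{is(W+L)}|$ for $s$ as above. Take one block $I$ of $\rho n=\lceil n/|t|\rceil$ observations. The statistic $W+L$ is $2S_I'S_{I^c}$ plus a function of the block and a function of its complement. Let $v$ be the difference of two independent copies of $S_I$. The Cauchy-Schwarz inequality gives

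$$|Ee^{is(W+L)}|^2\le E\,|E(e^{i\zeta}\mid v)|^{n-\rho n},\qquad\zeta=2sv'x.$$

The summands of $v/\sqrt2$ have a regular distribution. By (6.5), $|v|_\Sigma^2-2\rho\prec\rho\lambda_1+\varepsilon\rho^{1/2}$, so $|v|_\Sigma^2\ge\rho$ w.o.p. Using (6.3) and $|t|\le\varepsilon^{-2}\Lambda^{-C}$, we obtain w.o.p.

$$nE(\zeta^2\mid v)\ge|t|,\qquad nE(\zeta^4\mid v)\le|t|/2.$$

By (6.7), the integrand is then at most $e^{-c|t|}$. For $W^*$, apply the Cauchy-Schwarz inequality given the data, with $v=\sum_{i\in I}(e_i-\tilde e_i)x_i$ and independent signs $\tilde e_i$. Then use the second bound in (6.7). Q.E.D.

Let $\kappa(u)$ be proportional to $u^{-1}\sin(2t_0u)e^{-\Lambda^2u^2/2}$, with integral one, and let $H(u)=\int_{-\infty}^u\kappa$. The Fourier transform $\hat\kappa(t)$ is proportional to $P(|t+\Lambda N|\le2t_0)$. The function $H$ and its derivatives of any fixed order are bounded by $\Lambda^C$. Put $h_1=\Lambda/t_1$.

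**Lemma 6.6:** Let $h_1\le h\le1/\Lambda$, and let $L$ and $L'$ be admissible. Under $F$ or $F^\circ$:

(i) With $V=W+L+hN(1+L')$, the difference $P(V>y)-EH(V-y)$ is negligible, uniformly over $y\in\mathcal Y$.

(ii) The supremum of $|P^*(W^*+hvN^*>y)-E^*H(W^*+hvN^*-y)|$ over $y\in\mathcal Y$ and $v\in[1/2,2]$ has negligible expectation.

**Proof:** Let $\psi=1_{(0,\infty)}-H$. It is integrable, bounded by $\Lambda^C$, and negligible outside $[-c_0,c_0]$. Its Fourier transform $\hat\psi(t)=[1-\hat\kappa(t)]/(it)$ is bounded by $2/|t|$. It is negligible for $|t|\le t_0$, because $\hat\kappa'$ is negligible there.

We have $|V-W|\le c_0$ and $|L'|\le1/2$ w.o.p. Up to a negligible error, $E\psi(V-y)$ therefore equals

$$E[w(W)1_{\{|L'|\le1/2\}}\psi(V-y)]=\frac1{2\pi}\int\hat\psi(t)E[w(W)1_{\{|L'|\le1/2\}}e^{it(V-y)}]\,dt.$$

Integrating over $N$ first justifies this identity and bounds the last expectation by $e^{-h^2t^2/8}$. The ranges $|t|\le t_0$ and $|t|\ge t_1$ are thus negligible. The remaining range has length at most $2n$. On it, drop the indicator, condition on $N$ with $|N|\le\Lambda$, and apply Lemma 6.5 with the admissible sum $L+hNL'$. This proves (i).

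The same argument, given the data, bounds the supremum in (ii) by a negligible constant plus $\int_{t_0\le|t|\le t_1}|E^*[w(W^*)e^{itW^*}]|dt$. Apply Lemma 6.5 again. Q.E.D.

**Proof of Theorem 3.1:** Steps 1–3 assume that $h\ge h_1$.

*Step 1: The slope of the tail probability.* Define $\hat G(y,v)=E^*H(W^*+hvN^*-y)$ and $G=E\hat G$. Their partial derivatives through order two are bounded by $\Lambda^C$. Lemmas 6.6 and 6.2(iii) give

$$G(y,1)-P(Q+hN>y)\prec\varepsilon^{1/7},\qquad y\in\mathcal Y.$$

By Lemma 6.2(ii), the density of $Q+hN$ is at least $c$ on $\mathcal Y$. A difference quotient with step $\varepsilon^{1/14}$, together with (6.1), yields

$$G_y(y,1)\le-c,\qquad y\in\mathcal Y. \tag{6.8}$$

By Lemma 6.2(i) and $h\le1/\Lambda$, the equation $G(y,1)=\alpha$ has a root $y_\alpha\in\mathcal Y$ at distance at least $c$ from the endpoints.

*Step 2: The critical value.* We have $\hat\sigma^2=E^*W^{*2}/2$ and $E\hat\sigma^2=1-1/n$. Also $|\hat\sigma-1-(\hat\sigma^2-1)/2|\le(\hat\sigma^2-1)^2$. Lemma 6.3 therefore supplies admissible $L_0$ and $L_1$ such that

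$$\hat G(y_\alpha,1)-\alpha-L_0\prec\varepsilon^2,\qquad\hat\sigma-1-L_1\prec\varepsilon^2.$$

It also shows that the first derivatives of $\hat G-G$ at $(y_\alpha,1)$ are $\prec\varepsilon$. Put $L_2=-(L_0+G_vL_1)/G_y$, with derivatives evaluated at that point. By (6.8), $L_2$ is admissible. For $|d|\le\varepsilon$, Taylor's theorem gives

$$\hat G(y_\alpha+L_2+d,\hat\sigma)-\alpha-G_yd\prec\varepsilon^2.$$

Take $d=\pm\Lambda^C\varepsilon^2$ with $C$ large. By (6.8) and Lemma 6.6(ii), the conditional tail probabilities at these two points lie on opposite sides of $\alpha$ w.o.p. Hence

$$|\hat c-y_\alpha-L_2|\le\Lambda^C\varepsilon^2\quad\text{w.o.p.} \tag{6.9}$$

The variables $\hat c$, $\hat\sigma$, $L_1$, and $L_2$ do not change when the signs of observations change. The same expansions therefore hold under $F^\circ$.

*Step 3: Comparison with the symmetric distribution.* Define

$$p(s)=P(W+h\hat\sigma N>\hat c+s),\qquad V=W-L_2+hN(1+L_1),\qquad\pi(y)=EH(V-y).$$

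By Step 2, $W+h\hat\sigma N-\hat c$ is within $\Lambda^C\varepsilon^2$ of $V-y_\alpha$ w.o.p. Lemma 6.6(i) and $|H'|\le\Lambda^C$ give, for $|s|\le c$,

$$p(s)-\pi(y_\alpha+s)\prec\varepsilon^2,\qquad p^\circ(s)-\pi^\circ(y_\alpha+s)\prec\varepsilon^2.$$

Condition on $N$ with $|N|\le\Lambda$, and apply Lemma 6.4 with $L=hNL_1-L_2$. Fourier inversion bounds $\sup_y|\pi(y)-\pi^\circ(y)|$ by a negligible term plus

$$\Lambda^C\varepsilon^2\int|\hat\kappa(t)|(t^2+|t|^5)\,dt\prec\varepsilon^2.$$

Under $F^\circ$, given the unordered pairs $\{x_i,-x_i\}$, the variable $W+h\hat\sigma N$ has exactly the distribution that defines $\hat c$. That distribution is continuous when $\hat\sigma>0$, which holds w.o.p. Thus $p^\circ(0)-\alpha$ is negligible. Combining these facts gives

$$p(s)-\alpha-[\pi^\circ(y_\alpha+s)-\pi^\circ(y_\alpha)]\prec\varepsilon^2.$$

By (6.6), the derivative of $\pi^\circ$ differs from $G_y(\cdot,1)$ by at most $\Lambda^C\varepsilon$. It therefore lies in $[-\Lambda^C,-c]$ on $\mathcal Y$. Consequently,

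$$|p(s)-\alpha|\le\Lambda^C(\varepsilon^2+|s|)\qquad(|s|\le c), \tag{6.10}$$

$$p(s)\le\alpha-cs+\Lambda^C\varepsilon^2\qquad(0\le s\le c). \tag{6.11}$$

Taking $s=0$ proves (3.2) for $h\ge h_1$.

*Step 4: Smaller values of $h$.* Let $h<h_1$, and write $\hat c(h,\alpha)$ for $\hat c$. We have $\hat\sigma\le2$ w.o.p. and $P(|N^*|>\Lambda)\le1/n$. When $\hat\sigma\le2$, it follows that

$$\hat c(h_1,\alpha+1/n)-2h_1\Lambda\le\hat c(h,\alpha)\le\hat c(h_1,\alpha-1/n)+2h_1\Lambda.$$

Replacing $h$ by $h_1$ changes the observed statistic by at most $2h_1\Lambda$ w.o.p. Apply (6.10) with noise $h_1$, levels $\alpha\pm1/n$, and $s=\mp4h_1\Lambda$. The ERP is then $\prec\varepsilon^2+h_1$.

In general $h_1=\varepsilon\Lambda^C$. This proves part (ii), and also part (i) under its first condition if $C_1$ is large enough. Under the second condition, Lemma 6.5 permits $h_1=\varepsilon^2\Lambda^C$, so (3.2) holds for every $h$. Q.E.D.

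**Proof of Theorem 3.2:** Keep $\sigma=1$, and put $r=\operatorname{tr}\Sigma\le q^{1/2}$. By (3.1), we may take $\varepsilon^2=K^2r/n$. Assumption 3 and (R2) give $R_n-r\prec K^2rn^{-1/2}$, so $r/2\le R_n\le2r$ w.o.p. Up to a negligible error, the rejection probability lies between $p(4s)$ and $p(s)$, where

$$s=\tau_nr/(2n)=\tau_n\varepsilon^2/(2K^2).$$

Suppose that (6.1) holds. Since $\tau_n$ eventually exceeds every power of $\Lambda$, we have $h_n\ge h_1$ for $n\ge n_0$. By (6.11) and monotonicity of $p$, the rejection probability is at most $\alpha-c\min(s,c)+\Lambda^C\varepsilon^2\le\alpha$. The lower bound follows from (6.10) if $4s\le c$. Otherwise it is trivial, because $\tau_n^2q^{1/2}/n\ge1$.

If (6.1) fails, then $s\ge\tau_n\Lambda^{-2C_*}/(2K^2)\to\infty$, and the lower bound is again trivial. Chebyshev's inequality gives $|\hat c|\le C\hat\sigma$. Since $EW^2\le2$ and $E\hat\sigma^2\le1$, we obtain $p(s)\le C/s\le\alpha/2$ for $n\ge n_0$. Q.E.D.

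**Proof of Theorem 3.3:** In the original scale, $W=T_n-R_n$ satisfies

$$EW=(n-1)|\mu|^2,\qquad\operatorname{Var}W\le2\sigma^2+4n|\mu|^2\sigma.$$

Also $E\hat\sigma^2\le(\sigma+|\mu|^2)^2$. Given the data, $T_n^*-R_n+h\hat\sigma N^*$ has mean zero and variance at most $3\hat\sigma^2$. Hence $\hat c_\alpha-R_n\le(3/\alpha)^{1/2}\hat\sigma$. If (2.3) fails, then

$$|W-EW|+\hat\sigma[|N|+(3/\alpha)^{1/2}]\ge n|\mu|^2/2.$$

Chebyshev's inequality gives the first bound, which is trivial unless $\sigma\le n|\mu|^2$. For (3.3), add $\tau_nR_n/n$ to the left-hand side. Treat that term by Markov's inequality, using $ER_n=\operatorname{tr}\Sigma+|\mu|^2$. Q.E.D.

**Proof of Theorem 3.4:**

*Part (i).* The product $Z_i'Z_j$ equals $q$ if the two rows coincide and zero otherwise. The probability that some row is drawn three times is at most $n^3/q^2=o(q^{1/2}/n)$. The number $m$ of coinciding pairs has mean $\bar m=\binom n2/q\to\infty$ and variance at most $\bar m$. Thus $m/\bar m\to1$ outside an event of probability $o(\bar m^{-1/2})$.

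Condition on instruments for which neither exception occurs. Then $T_n-R_n=(2q/n)\sum_{j=1}^mV_j$, where the $V_j$ are independent copies of $U_1U_2$. They are bounded and have a density, mean 0, variance 1, and third moment $\kappa_3^2$. The simulated statistic attaches independent signs to the $V_j$. Put $b^2=\sum_jV_j^2$.

With probability $1-O(1/m)$, we have $m/2\le b^2\le2m$. On that event, $\prod_j\cos(tV_j/b)$ is within $Ct^4e^{-t^2/2}/m$ of $e^{-t^2/2}$ for $|t|\le cm^{1/2}$. The expectation of $\prod_j|\cos(uV_j)|$ is exponentially small, uniformly for $u$ in any compact subset of $(0,\infty)$. Apply Esseen's smoothing inequality (Petrov 1995) with cutoff an arbitrarily large multiple of $m^{1/2}$. It shows that the critical value for $\sum_jV_j/b$ is $z_\alpha+o(m^{-1/2})$, except with probability $o(m^{-1/2})$.

For a distribution with a density and a finite third moment, Student's statistic has a one-term Edgeworth expansion with uniform remainder $o(m^{-1/2})$ (Hall 1987). The ratio $\sum_jV_j/b$ is an increasing function of that statistic and differs from it by $O(1/m)$ on bounded sets. Therefore, uniformly for bounded $y$,

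$$P\Big(\sum_jV_j/b\le y\Big)=\Phi(y)+\frac{\kappa_3^2}{6m^{1/2}}(2y^2+1)\Phi'(y)+o(m^{-1/2}).$$

The result follows from $\bar m^{-1/2}\sim(2q)^{1/2}/n$.

*Part (ii).* The construction follows the idea of Bahadur and Savage (1956). Let $g(X,\theta)=\theta X$ and $\theta_0=0$. Let $X$ be Bernoulli with mean $\beta=2M/n\le1/2$, and put $d=\eta/(2M)$. When $X=0$, let $U$ and the components of $Z$ be independent random signs. When $X=1$, let $Z=\iota$, the vector of ones.

Under the first distribution, $\theta=0$. Given $X=1$, $U$ equals $d$ with probability $1/(1+d)$ and $-1$ otherwise. Under the second distribution, $\theta=d$, and $U=0$ when $X=1$.

Both distributions obey (2.1). Under both, the components of $\xi_1=Z_1Y_1$ are bounded by one and $\Sigma=(1-\beta)I_q+b\iota\iota'$ for some $b\ge0$. Hence $\|\Sigma^{-1}\|_{op}\le2$, and the components of $\Sigma^{-1/2}\xi_1$ are bounded by $2\sqrt2$.

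The two samples can be coupled to agree except with probability at most $n\beta d=\eta$. Under the second distribution, $\mu=\beta d\iota$ and

$$\sigma\le q^{1/2}+\beta d^2q\le2\beta d^2q,$$

by the condition on $q$. Thus $n|\mu|^2=2M\beta d^2q\ge M\sigma$. Q.E.D.
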